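\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dd}{\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unbiased estimation of odds and log odds\\ with guaranteed termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient unbiased estimators of the odds and log odds of a Bernoulli parameter $p$ can be built by waiting for prescribed numbers of successes and failures. They run forever if $p$ is $0$ or $1$. This paper asks how efficient an unbiased estimator can be, uniformly in $p$ and relative to Wolfowitz's bound, if it has to stop in those cases too. For the log odds the answer is exactly $\max_{0<a<1}a\sin(\pi a)/\pi=0.18437\ldots$. The same limit applies if there is any positive probability of stopping before both outcomes have appeared. Consequently, a uniform efficiency above this constant forces the variance to be bounded in $p$, and no smaller constant does. For the odds the answer lies between $0.5159$ and $0.5209$.
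\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\ldots$ be independent Bernoulli variables with success probability $p$, and write $q=1-p$. \citet{Mendo25a} gives sequential unbiased estimators of the odds $p/q$ and of the log odds $\phi=\log(p/q)$ that have \emph{guaranteed accuracy}: the relative variance of the first, and the variance of the second, are bounded over $p\in(0,1)$. They also use their samples well. The \emph{efficiency} of an unbiased estimator $Y$ of $\theta(p)$ that takes $N$ observations is
\begin{equation}
\label{eq:eff}
\eta=\frac{(\dd\theta/\dd p)^2\,pq}{\Var[Y]\E[N]},
\end{equation}
where the numerator is the lower bound of \citet{Wolfowitz47} for the denominator. The infimum of $\eta$ over $p\in(0,1)$ will be called \emph{uniform efficiency}. The two estimators wait for about $r$ successes and about $r$ failures, and their uniform efficiencies are at least $(r-1)/(r+1)$ and $(r-5/4)/r$.

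Waiting for both outcomes has a drawback. If one of them is impossible, as when a simulator cannot produce the event under study, sampling never ends. An estimator will be called \emph{terminating} if it stops almost surely for every $p$ in the closed interval $[0,1]$. A fixed cap on $N$ gives termination, but it makes $\E[Y]$ a polynomial in $p$ and so destroys unbiasedness. A random cap need not. Some accuracy will be lost for extreme values of $p$, but samples will be saved there too, and it is not obvious that the product in \eqref{eq:eff} should suffer. How large, then, can the uniform efficiency of a terminating unbiased estimator be?

For the log odds the answer involves the function
\begin{equation}
\label{eq:kappa}
\kappa(a)=\frac{a\sin(\pi a)}{\pi}=\frac{a}{\Gamma(a)\Gamma(1-a)},\qquad 0<a<1 .
\end{equation}
This function is strictly log-concave. Its maximum occurs at the root $a^*=0.64577\ldots$ of $\tan(\pi a)=-\pi a$, and equals
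\[
\kappa^*=0.18437\ldots=1/5.4237\ldots
\]
It will be shown in Section~\ref{sec:logodds} that the largest uniform efficiency of a terminating unbiased estimator of $\phi$ is exactly $\kappa^*$. The upper bound holds for every estimator that may stop before seeing both outcomes, however small the probability that it does so. This links two properties that are established separately in \citet{Mendo25a}: a uniform efficiency above $\kappa^*$ \emph{implies} guaranteed accuracy. The odds, treated in Section~\ref{sec:odds}, behave differently. There is no such implication for them, and the best uniform efficiency of a terminating estimator is $0.52$ to two decimal places.

Earlier work on the subject falls into two groups. The first concerns sequential binomial sampling, and goes back to \citet{Girshick46} and \citet{DeGroot59}. The unbiased estimator of $\log p$ under inverse binomial sampling is applied to simulated likelihoods by \citet{Opheusden20}, who compare its variance with the information bound. \citet{Mendo25b,Mendo26} extends guaranteed accuracy to relative risks and odds ratios. The estimators in these last three works rely on waiting for prescribed numbers of outcomes.

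The second group removes bias by truncating a series at random \citep{McLeish11,Rhee15,Lyne15}. This has been applied to the reciprocal of a mean by \citet{Moka19}, to the logarithm by \citet{Luo20}, and to both by \citet{Chopin24}. Variance and cost are there analysed or optimized within given families of estimators, and the best tuning depends on the unknown distribution. The estimators below use the single-term form of random truncation. Their stopping rules are adapted from the Bernoulli factory for $p^a$ of \citet{Mendo19}, which develops an idea of \citet{Wastlund99}. The main contribution here is the converse part. It covers all stopping rules and all estimates, and for this class no bound better than Wolfowitz's $\eta\leq1$ appears to have been known.

Some notation is needed. An estimator may use an auxiliary random variable $U$, independent of the observations and with a law that does not depend on $p$. The sample size $N$ is a stopping time for $(U,X_1,\ldots,X_n)_{n\geq0}$, almost surely finite for $p\in(0,1)$, and $Y$ is a real function of $(U,X_1,\ldots,X_N)$. Unbiasedness is required for $p\in(0,1)$, and $\eta=0$ if $\Var[Y]$ or $\E[N]$ is infinite.

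Let $L\in\{0,1,\ldots,\infty\}$ and $Z$ be the values of $N$ and $Y$ when all observations are failures, with $Z=0$ if $L=\infty$. Both are functions of $U$ alone. Let $\tau$ be the index of the first success, and let $A=\{\tau\leq L\}$ be the event that a success is observed. Outside $A$ one has $N=L$ and $Y=Z$. By Wald's identity $p\E[\min(L,\tau)]=\Pr[A]$, and so
\begin{equation}
\label{eq:C}
p\E[N]=C+p\E[N-\tau;A],\qquad C=\Pr[A]=1-\E[q^L].
\end{equation}
Here $\E[\,\cdot\,;A]$ denotes expectation restricted to $A$. If $\E[Y]$ is not constant in $p$, then $\Pr[L\geq1]>0$ and $C>0$.

A random variable $K$ has the distribution of \citet{Sibuya79} with parameter $a\in(0,1)$ if $\Pr[K=k\mid K\geq k]=a/k$ for $k\geq1$. Equivalently,
\begin{equation}
\label{eq:sib}
G_k=\Pr[K>k]=\frac{\Gamma(k+1-a)}{\Gamma(1-a)\,k!},\qquad
w_k=\Pr[K=k]=\frac{a\,\Gamma(k-a)}{\Gamma(1-a)\,k!}
\end{equation}
for $k\geq0$ and $k\geq1$ respectively. The tail $G_k$ has exact order $k^{-a}$. The binomial series and the log-convexity of $\Gamma$ give
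\begin{align}
\label{eq:binom}
\sum_{k\geq0}\frac{\Gamma(k+s)}{k!}\,q^k&=\Gamma(s)\,p^{-s}, && s>0,\\
\label{eq:logconv}
\Gamma(x)\Gamma(y)&\leq\Gamma(x-a)\Gamma(y+a), && a<x\leq y .
\end{align}
In particular $\sum_{k\geq0}G_kq^k=p^{a-1}$. Lastly, for $0<b<1$, $\delta>0$ and $x\geq0$, the function $\Gamma(b,x)=\int_x^\infty t^{b-1}e^{-t}\,\dd t$ satisfies
\begin{equation}
\label{eq:incgamma}
\Gamma(b,\delta)\,e^{-(1+1/\delta)x}\leq\Gamma(b,x)\leq\Gamma(b)\,e^{-x}.
\end{equation}
To see this, write it as $e^{-x}\int_0^\infty(t+x)^{b-1}e^{-t}\,\dd t$. The factor $(t+x)^{b-1}$ is at most $t^{b-1}$, and for $t\geq\delta$ it is at least $t^{b-1}e^{-x/\delta}$.

\section{Estimation of odds}
\label{sec:odds}

In this section the names of the two outcomes are interchanged, so that the parameter is $q/p=e^{-\phi}$ and its pole is at $p=0$. Then $\eta=q/(p^3\Var[Y]\E[N])$.

Given $a\in(0,1)$, draw $K$ from \eqref{eq:sib}, and take observations until a success occurs or $K$ failures have been seen. With $\beta=(1+a)^{-2}$, define
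\begin{equation}
\label{eq:oddsest}
Y=\begin{cases}
(1-\beta)/w_K & \text{if no success is observed,}\\
\beta k/G_k & \text{if a success is observed after $k$ failures.}
\end{cases}
\end{equation}
This estimator is terminating because $N\leq K$.

\begin{theorem}
\label{thm:oddslow}
For $a,p\in(0,1)$, the estimator \eqref{eq:oddsest} satisfies
\[
\E[Y]=\frac qp,\qquad \E[N]=p^{a-1},\qquad
\eta>\frac{1+a}{2+a}\,\frac{\sin(\pi a)}{\pi a}.
\]
For $a=1/8$ its uniform efficiency is greater than $0.5159$.
\end{theorem}

\begin{proof}
With $k$ failures observed, the two cases in \eqref{eq:oddsest} have probabilities $w_kq^k$ and $G_kq^kp$. Hence
\[
\E[Y]=(1-\beta)\sum_{k\geq1}q^k+\beta p\sum_{k\geq1}kq^k=\frac qp,
\qquad \E[N]=\sum_{k\geq0}G_kq^k=p^{a-1}.
\]
By \eqref{eq:sib} and \eqref{eq:logconv}, for $k\geq1$,
\[
\frac1{w_k}\leq\frac{\Gamma(1-a)\Gamma(k+1+a)}{a\,(k-1)!},\qquad
\frac{k^2}{G_k}\leq\frac{k(k+1)}{G_k}\leq\frac{\Gamma(1-a)\Gamma(k+2+a)}{(k-1)!}.
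\]
Summing by means of \eqref{eq:binom},
\[
\E[Y^2]\leq\Gamma(1-a)\Gamma(2+a)\left(\frac{(1-\beta)^2}{a}+(2+a)\beta^2\right)\frac{q}{p^{2+a}}
=\frac{2+a}{1+a}\,\frac{\pi a}{\sin(\pi a)}\,\frac{q}{p^{2+a}}.
\]
The bound on $\eta$ follows because $\Var[Y]<\E[Y^2]$.
\end{proof}

No terminating estimator does appreciably better, even if it goes on sampling after the first success.

\begin{theorem}
\label{thm:oddsup}
An unbiased estimator of $q/p$ with $\Pr[L<\infty]=1$ satisfies
\[
\liminf_{p\to0}\eta\leq25/48=0.5208\ldots
\]
\end{theorem}

\begin{proof}
Suppose that $\eta\geq1/M$ for all $\phi\leq\phi_0$. It has to be shown that $1/M\leq25/48$. Let $S$ be the number of observed successes, $W=S-pN$ and $\tilde Y=e^{\phi}Y$. Then $\E[\tilde Y]=1$, and Wald's second identity gives $\E[W^2]=pq\E[N]$. The assumption therefore reads
\begin{equation}
\label{eq:oddsM}
\Var[\tilde Y]\E[W^2]\leq M,\qquad\phi\leq\phi_0 .
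\end{equation}
Let $\chi$ equal $1/2$ on $A$ and $1$ outside $A$, and put $\ell=1-\chi(1+W)$. The average of a function of $\phi$ over $[\phi_0-T,\phi_0]$ will be written as $\langle\cdot\rangle_T$.

The first step is an integration over the parameter, as in the proof of the van Trees inequality \citep{Gill95}. The law of $(U,X_1,\ldots,X_N)$ has density $p^Sq^{N-S}$ with respect to a measure that does not depend on $p$, and the logarithmic derivative of this density in $\phi$ is $W$. The function $\Var[\tilde Y]$ is positive, because otherwise $Y$ would be almost surely equal to the same constant for all $p$. It is lower semicontinuous by Fatou's lemma, and so it is locally bounded away from $0$. The same is true of $\E[W^2]$, which is at least $qC$. By \eqref{eq:oddsM} both functions are then locally bounded above. Thus Fubini's theorem applies, and $B(\phi)=\E[\tilde Y\chi]$ satisfies
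\[
B(\phi_0)-B(\phi_0-T)=T\,\bigl\langle\E[\tilde Y\chi(1+W)]\bigr\rangle_T .
\]
Furthermore $B=1-\E[\tilde Y;A]/2$ is bounded for $\phi\leq\phi_0$, since
\[
|\E[\tilde Y;A]|\leq C+(C\Var[\tilde Y])^{1/2}\leq1+(M/q)^{1/2}.
\]
It follows that
\begin{equation}
\label{eq:oddsavg}
\lim_{T\to\infty}\bigl\langle\E[\tilde Y\ell]\bigr\rangle_T=1 .
\end{equation}

The second step is to bound $\E[\ell^2]$. Write $\ell=\ell_0-W_1/2$, where $W_1=\sum_{\tau<i\leq N}(X_i-p)$, and $\ell_0$ equals $p\tau/2$ on $A$ and $pL$ outside $A$. Optional stopping at $\min(L,\tau)$ and \eqref{eq:C} give $\E[\ell]=\E[\ell_0]$ and
\begin{equation}
\label{eq:ratio}
\frac{\E[\ell^2]}{\E[W^2]}
=\frac{\E[\ell_0^2]+pq\E[N-\tau;A]/4}{qC+pq\E[N-\tau;A]}
\leq\max\left\{\frac{\E[\ell_0^2]}{qC},\frac14\right\}.
\end{equation}
Let $y=pC'/C$ and $z=-p^2C''/C$, with derivatives taken in $p$. If $S_L$ is the number of successes among $X_1,\ldots,X_L$, then
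\[
C=\Pr[S_L\geq1],\qquad yC=\Pr[S_L=1],\qquad zC=2\Pr[S_L=2].
\]
In particular $0\leq y\leq1$ and $0\leq z\leq2$. From these identities and the negative binomial probabilities,
\begin{align*}
\E[(pL)^2q^L]&=(q^2z+pqy)C\leq(z+p)C,\\
\E[p\tau;A]&=q\Pr[S_L\geq2]+pC\leq C,\\
\E[p^2(\tau-1)(\tau-2);A]&=2q^2\Pr[S_L\geq3]\leq(2-2y-z)C .
\end{align*}
Since $\tau^2\leq(\tau-1)(\tau-2)+3\tau$, this yields
\begin{equation}
\label{eq:ell0}
\frac{\E[\ell_0^2]}{C}\leq\frac{1-y}2+\frac{3z}4+\frac{7p}4 .
\end{equation}
The hypothesis on $L$ means that $C\to0$ as $p\to0$, and so \eqref{eq:ell0} implies that $\E[\ell]\to0$. Also, $\dd y/\dd\phi=q(y-y^2-z)$, and hence $z=y(1-y)-\dd y/\dd\phi+O(p)$. By \eqref{eq:ratio} and \eqref{eq:ell0},
\[
\frac{\E[\ell^2]}{\E[W^2]}\leq
\max\left\{\frac{1-y}2,\frac14\right\}+\frac34\,y(1-y)-\frac34\,\frac{\dd y}{\dd\phi}+O(p).
\]
The sum of the first two terms is at most $25/48$, with equality at $y=1/6$. The averages of the other two tend to $0$, because $y$ is bounded. Hence $\limsup_T\langle\E[\ell^2]/\E[W^2]\rangle_T\leq25/48$.

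Finally, the Cauchy--Schwarz inequality and \eqref{eq:oddsM} give
\[
\E[\tilde Y\ell]\leq\E[\ell]+\bigl(M\E[\ell^2]/\E[W^2]\bigr)^{1/2}.
\]
Averaging, and using \eqref{eq:oddsavg} and the concavity of the square root, shows that $1\leq25M/48$.
\end{proof}

Termination thus roughly doubles the worst-case cost of estimating the odds. A small probability of giving up, on the other hand, is harmless. Suppose that an estimator returns $0$ without sampling with probability $\delta<1$, and otherwise returns $(\tau-1)/(1-\delta)$. It is unbiased, and its efficiency is $1/(1+\delta q)$. For $\delta=0$ the efficiency is identically $1$ while the relative variance is $1/q$, so that no level of efficiency implies guaranteed accuracy. Both facts change for the log odds.

\section{Estimation of log odds}
\label{sec:logodds}

For the log odds, $\eta=1/(pq\Var[Y]\E[N])$. Given $a\in(0,1)$, draw $K$ from \eqref{eq:sib}, and sample until both outcomes have appeared or $K$ observations have been taken. Define
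\begin{equation}
\label{eq:R}
R=\begin{cases}
1/(Kw_K) & \text{if $X_1,\ldots,X_K$ are all successes,}\\
-1/(Kw_K) & \text{if $X_1,\ldots,X_K$ are all failures,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}
\label{thm:loglow}
For $a,p\in(0,1)$, the terminating estimator \eqref{eq:R} satisfies
\begin{gather*}
\E[R]=\phi,\qquad \E[N]=p^{a-1}+q^{a-1}-1,\\
\Var[R]\leq\frac{p^{-a}+q^{-a}-2}{\kappa(a)},\qquad \eta>\kappa(a).
\end{gather*}
\end{theorem}

\begin{proof}
The two equalities follow from $\E[R]=\sum_{k\geq1}(p^k-q^k)/k$ and $\E[N]=1+\sum_{k\geq1}G_k(p^k+q^k)$. By \eqref{eq:logconv},
\[
\frac1{k^2w_k}=\frac{\Gamma(1-a)\Gamma(k)^2}{a\,\Gamma(k-a)\,k!}
\leq\frac{\Gamma(1-a)\Gamma(k+a)}{a\,k!}.
\]
Inserting this in $\E[R^2]=\sum_{k\geq1}(p^k+q^k)/(k^2w_k)$ and applying \eqref{eq:binom} gives the bound on the variance. Moreover,
\[
pq\E[N]=p^aq^a-(p^a-p)(q^a-q)<p^aq^a .
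\]
Therefore $\kappa(a)/\eta<p^a+q^a-2p^aq^a=1-p^aq^a-(1-p^a)(1-q^a)<1$.
\end{proof}

This estimator returns $0$ whenever the sample contains both outcomes, and so it might seem easy to improve. The next theorem, which is the main result, shows that for $a=a^*$ its uniform efficiency is the largest possible. Unbiasedness is needed only in a weak asymptotic form.

\begin{theorem}
\label{thm:logup}
Consider an estimator such that $\E[Y]/\log p\to1$ as $p\to0$ and $\Pr[L<\infty]>0$. Then
\[
\eta_0:=\liminf_{p\to0}\frac1{p\Var[Y]\E[N]}\leq\kappa^* .
\]
In addition, $\eta_0\leq\kappa(a)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $a^*\leq a<1$ and $\Pr[L>k]=O(k^{-a})$ as $k\to\infty$;
\item[(ii)] $0<a\leq a^*$ and $\Var[Y]=O(p^{-a})$ as $p\to0$.
\end{enumerate}
\end{theorem}

The difficulty is that the tail of $L$ need not behave like a power, and may oscillate arbitrarily. This is handled by a lemma which says that oscillation does not help on average over a long range of $\log p$. Its proof factors a power out of a fractional derivative, much like the ground-state substitution used for fractional Hardy inequalities \citep{Frank08}.

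It is convenient to change variable to $\lambda=-\log q$, and to write
\[
C(\lambda)=1-\E[e^{-\lambda L}],\qquad V(\lambda)=1+\E[Z^2e^{-\lambda L}].
\]
From here on $C'$ is the derivative in $\lambda$. Since $xe^{-x}\leq1-e^{-x}$,
\begin{equation}
\label{eq:Cprime}
0\leq\lambda C'(\lambda)\leq C(\lambda).
\end{equation}

\begin{lemma}
\label{lem:avg}
Suppose that $\Pr[L<\infty]=1$ and $\Pr[L\geq1]>0$. Fix $\lambda_0>0$, and let $T=\log(\lambda_0/\epsilon)$ with $\epsilon\to0$. If $1/2<a<1$, then
\begin{equation}
\label{eq:lemC}
\int_\epsilon^{\lambda_0}\frac{\E[(\lambda L)^{2a}e^{-\lambda L}]}{C(\lambda)}\,\frac{\dd\lambda}\lambda
\leq\Gamma(a)^2\left(\kappa(a)\,T+\kappa'(a)\log\frac{\epsilon^a}{C(\epsilon)}\right)+O(1).
\end{equation}
If $0<a<1/2$ and $V(\epsilon)=O(\epsilon^{-a})$, then
\begin{equation}
\label{eq:lemV}
\int_\epsilon^{\lambda_0}\frac{\E[Z^2(\lambda L)^{1-2a}e^{-\lambda L}]}{V(\lambda)}\,\frac{\dd\lambda}\lambda
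\leq\frac{\Gamma(1-a)}{\Gamma(a)}\,T+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=\log\lambda$, $s_0=\log\lambda_0$ and $s_1=\log\epsilon$. For $u>0$ let $t=\log(1+u)$.

If $1/2<a<1$, the measure $\nu(\dd u)=u^{-1-2a}\,\dd u/\Gamma(-2a)$ on $(0,\infty)$ is positive, and $x^{2a}=\int(e^{-ux}-1+ux)\,\nu(\dd u)$ for $x\geq0$. Therefore
\[
\E[(\lambda L)^{2a}e^{-\lambda L}]
=\int\bigl(C(\lambda)+u\lambda C'(\lambda)-C((1+u)\lambda)\bigr)\,\nu(\dd u),
\]
where the integrand is non-negative. Let $f(s)=\log C(e^s)-as$. Then $|f'|\leq1$ by \eqref{eq:Cprime}. After division by $C(\lambda)$ the integrand becomes
\begin{multline}
\label{eq:tangent}
1+u(a+f'(s))-(1+u)^ae^{f(s+t)-f(s)}\\
\leq1+au-(1+u)^a+uf'(s)-(1+u)^a\bigl(f(s+t)-f(s)\bigr),
\end{multline}
where $e^x\geq1+x$ has been used. With $\Delta=f(s_0)-f(s_1)$, the bound on $f'$ gives
\[
\int_{s_1}^{s_0}\bigl(f(s+t)-f(s)\bigr)\,\dd s
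=\int_{s_0}^{s_0+t}f(s)\,\dd s-\int_{s_1}^{s_1+t}f(s)\,\dd s\geq t\Delta-t^2 .
\]
Thus the integral of \eqref{eq:tangent} over $[s_1,s_0]$ is at most
\begin{equation}
\label{eq:three}
\bigl(1+au-(1+u)^a\bigr)T+\bigl(u-(1+u)^at\bigr)\Delta+(1+u)^at^2 .
\end{equation}
The three functions of $u$ in \eqref{eq:three} are $O(u^2)$ at $0$ and $O(u)$ at infinity, so they are $\nu$-integrable. The integrals of the first two are $h(a)$ and $h'(a)$, where
\[
h(b)=\int\bigl(1+bu-(1+u)^b\bigr)\,\nu(\dd u)=\frac{b\,\Gamma(2a-b)}{\Gamma(1-b)},\qquad0<b<1 .
\]
The last equality follows from two integrations by parts and the beta integral. Now $h(a)=\Gamma(a)^2\kappa(a)$, and comparing logarithmic derivatives with \eqref{eq:kappa} shows that $h'(a)=\Gamma(a)^2\kappa'(a)$. Since $\Delta=\log(\epsilon^a/C(\epsilon))+O(1)$, Tonelli's theorem gives \eqref{eq:lemC}.

If $0<a<1/2$, take instead $\nu(\dd u)=(1-2a)u^{2a-2}\,\dd u/\Gamma(2a)$, for which
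\begin{equation}
\label{eq:bern}
x^{1-2a}=\int(1-e^{-ux})\,\nu(\dd u).
\end{equation}
Let $f(s)=\log V(e^s)$. The ratio in \eqref{eq:lemV} is the $\nu$-integral of the non-negative function
\begin{equation}
\label{eq:tangentV}
1-e^{f(s+t)-f(s)}\leq1-(1+u)^{-a}\bigl(1+at+f(s+t)-f(s)\bigr).
\end{equation}
The function $f$ is non-negative and non-increasing, so for some constant $c$,
\[
\int_{s_1}^{s_0}\bigl(f(s)-f(s+t)\bigr)\,\dd s\leq tf(s_1)\leq t(aT+c).
\]
Hence the integral of \eqref{eq:tangentV} over $[s_1,s_0]$ is at most
\[
\bigl(1-(1+u)^{-a}\bigr)T+ct(1+u)^{-a}.
\]
The second term is $\nu$-integrable. Integrating \eqref{eq:bern} against the density $x^{a-1}e^{-x}/\Gamma(a)$ shows that the coefficient of $T$ has $\nu$-integral $\Gamma(1-a)/\Gamma(a)$. This proves \eqref{eq:lemV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logup}]
It may be assumed that $\eta_0>0$. Fix any $M>1/\eta_0$; it suffices to prove the stated bounds for $1/M$. Write $\mu=\E[Y]$ and $\sigma^2=\Var[Y]$. As $\lambda\to0$ one has $\lambda\sim p$ and $\mu\sim\log\lambda$, and \eqref{eq:C} gives
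\begin{equation}
\label{eq:sigmaC}
\limsup_{\lambda\to0}\sigma^2C<M .
\end{equation}

The first step is to show that the divergence of $\mu$ must come from the samples that contain no success. Given $U$, such a sample occurs with probability $e^{-\lambda L}$. Choose $n$ with $\Pr[L\leq n,\,|Z|\leq n]>0$. Restricting to this event shows that, for some $c>0$ and all small $\lambda$,
\begin{equation}
\label{eq:unbounded}
\sigma^2\geq\E[(Z-\mu)^2e^{-\lambda L}]\geq c\mu^2 .
\end{equation}
By \eqref{eq:sigmaC} it follows that $C\to0$, that is, $\Pr[L<\infty]=1$. Next,
\[
\bigl|\E[(Z-\mu)e^{-\lambda L}]\bigr|=\bigl|\E[Y-\mu;A]\bigr|\leq\sigma C^{1/2}=O(1),
\]
and therefore
\begin{equation}
\label{eq:m}
m(\lambda):=\E[Ze^{-\lambda L}]=\mu(1-C)+O(1)\sim\log\lambda .
\end{equation}
For every $n$, the Cauchy--Schwarz inequality gives $|m|\leq n+(V\Pr[|Z|>n])^{1/2}$. Since $n$ can be taken arbitrarily large, $\mu^2=o(V)$. By Minkowski's inequality $(V-1)^{1/2}\leq\sigma+|\mu|$. Hence $V$ is finite and $V\leq(1+o(1))\sigma^2$, and there is $\lambda_0>0$ such that
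\begin{equation}
\label{eq:VC}
V(\lambda)C(\lambda)\leq M,\qquad0<\lambda\leq\lambda_0 .
\end{equation}

The second step turns \eqref{eq:m} into a statement about averages. For $0<b<1$ let $J_b(\lambda)=\E[|Z|(\lambda L)^be^{-\lambda L}]$. By \eqref{eq:incgamma}, for any $\delta>0$,
\begin{align*}
\int_\epsilon^{\lambda_0}J_b(\lambda)\,\frac{\dd\lambda}\lambda
&=\E\bigl[|Z|\bigl(\Gamma(b,\epsilon L)-\Gamma(b,\lambda_0L)\bigr)\bigr]\\
&\geq\Gamma(b,\delta)\,\bigl|m((1+1/\delta)\epsilon)\bigr|-\Gamma(b)V(\lambda_0)^{1/2}.
\end{align*}
Divide by $T=\log(\lambda_0/\epsilon)$, and let first $\epsilon\to0$ and then $\delta\to0$. This gives
\begin{equation}
\label{eq:J}
\liminf_{\epsilon\to0}\frac1T\int_\epsilon^{\lambda_0}J_b(\lambda)\,\frac{\dd\lambda}\lambda\geq\Gamma(b).
\end{equation}

Now let $1/2<a<1$. By the Cauchy--Schwarz inequality and \eqref{eq:VC},
\[
J_a^2\leq V\E[(\lambda L)^{2a}e^{-\lambda L}]
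\leq M\,\frac{\E[(\lambda L)^{2a}e^{-\lambda L}]}{C}.
\]
The square of an average is at most the average of the squares. Thus \eqref{eq:J} and \eqref{eq:lemC} imply
\begin{equation}
\label{eq:key}
\frac1M\leq\kappa(a)+\frac{\kappa'(a)}T\log\frac{\epsilon^a}{C(\epsilon)}+o(1),\qquad\epsilon\to0 .
\end{equation}
At $a=a^*$ the term that depends on $C$ vanishes. This proves that $\eta_0\leq\kappa^*$.

In case (i), $\Pr[L>k]=O(G_k)$, and so $C=p\sum_{k\geq0}\Pr[L>k]q^k=O(\lambda^a)$. The logarithm in \eqref{eq:key} is then bounded below. Since $\kappa'(a)\leq0$, it follows that $1/M\leq\kappa(a)$.

In case (ii), $V=O(\lambda^{-a})$. By \eqref{eq:J} there is a sequence $\epsilon_j\to0$ with $J_{1/2}(\epsilon_j)\geq1$. On the other hand $J_{1/2}^2\leq V\lambda C'\leq VC$, and so
\begin{equation}
\label{eq:seq}
1/C(\epsilon_j)\leq V(\epsilon_j)=O(\epsilon_j^{-a}).
\end{equation}
If $1/2<a\leq a^*$, the logarithm in \eqref{eq:key} is bounded above along this sequence and $\kappa'(a)\geq0$, so that $1/M\leq\kappa(a)$. The case $a=1/2$ follows by applying this to exponents decreasing to $1/2$. If $a<1/2$, the Cauchy--Schwarz inequality is applied with a different splitting:
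\[
J_{1-a}^2\leq\E[Z^2(\lambda L)^{1-2a}e^{-\lambda L}]\,\lambda C'
\leq M\,\frac{\E[Z^2(\lambda L)^{1-2a}e^{-\lambda L}]}{V}\,\frac{\lambda C'}{C}.
\]
By \eqref{eq:seq}, the integral of $\lambda C'/C$ with respect to $\dd\lambda/\lambda$ over $[\epsilon_j,\lambda_0]$ is at most $aT+O(1)$. Take square roots, integrate, and apply the Cauchy--Schwarz inequality to the integral. Then \eqref{eq:J} and \eqref{eq:lemV} give $\Gamma(1-a)^2\leq Ma\,\Gamma(1-a)/\Gamma(a)$, which is $1/M\leq\kappa(a)$.
\end{proof}

The estimator \eqref{eq:R} has $\Pr[L>k]=O(k^{-a})$ and variance $O(p^{-a})$, so every bound in Theorem~\ref{thm:logup} is attained. Both ends of the curve $\kappa$ are informative. Letting $a\to1$ in (i) shows that a finite average sample size at $p=0$ makes the uniform efficiency zero. By (ii), the same happens if an estimator that can give up has a variance growing more slowly than every power of $1/p$.

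\begin{corollary}
\label{cor:acc}
If an unbiased estimator of $\phi$ has uniform efficiency $\eta_{\min}>\kappa^*$, then almost surely it does not stop before both outcomes have appeared, and
\[
\Var[Y]\leq\frac1{\eta_{\min}(1-pq)}\leq\frac4{3\eta_{\min}}\qquad\text{for all }p\in(0,1).
\]
There is a terminating unbiased estimator with uniform efficiency equal to $\kappa^*$ and unbounded variance.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:logup} gives $L=\infty$ almost surely. The same holds for the sequence of all successes, as is seen by interchanging the outcomes and changing the sign of $Y$. Hence $\E[N]\geq1+p/q+q/p=(1-pq)/(pq)$, and the bound follows from the definition of $\eta$. For the last statement take \eqref{eq:R} with $a=a^*$, whose variance is unbounded by \eqref{eq:unbounded}.
\end{proof}

The estimator \eqref{eq:R} is crude for moderate values of $p$. It is shown next that this can be repaired with no loss of uniform efficiency. Let $H_k=1+1/2+\cdots+1/k$, with $H_0=0$. Fix $n\geq6$ and $a=a^*$, and replace \eqref{eq:sib} by
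\[
\Pr[K>k]=(n/k)^a\quad(k\geq n),\qquad w_k=\Pr[K=k].
\]
Take $n$ observations, and let $S$ be the number of successes among them. If $0<S<n$, stop. Otherwise continue until the missing outcome appears or $K$ observations have been taken in all. With $R$ given by \eqref{eq:R} for this $K$, define
\begin{equation}
\label{eq:hybrid}
Y=H_S-H_{n-S}+R .
\end{equation}
The term $H_S-H_{n-S}$ is the posterior mean of $\phi$ under a uniform prior on $p$, and is close to the empirical logit $\log((S+1/2)/(n-S+1/2))$ studied by \citet{Gart67}. The term $R$ removes its bias.

\begin{theorem}
\label{thm:hybrid}
The estimator \eqref{eq:hybrid} is terminating and unbiased for $\phi$. There are absolute constants $n_0$ and $c$ such that, for all $n\geq n_0$ and $p\in(0,1)$,
\[
\eta>\kappa^*\qquad\text{and}\qquad\eta\geq1-\frac{c}{npq}.
\]
\end{theorem}

\begin{proof}
Termination holds because $N\leq K$. From $H_S=\int_0^1(1-t^S)/(1-t)\,\dd t$ one obtains $\E[H_S]=\sum_{k=1}^n(1-q^k)/k$. Hence $\E[H_S-H_{n-S}]=\sum_{k=1}^n(p^k-q^k)/k$, and $\E[R]$ supplies the terms with $k>n$.

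By symmetry let $p\leq1/2$. Put $x=np$, and assume $n\geq50$. Since $e^{-p}\geq q+p^2/3$, one has $e^{-kp}\geq q^k+kq^{k-1}p^2/3\geq q^k+p^k$ for $k\geq6$. Also $w_k\geq an^ak^{-1-a}$ for $k>n$. Comparing sums with integrals,
\begin{align*}
p\E[N]&=x+p\sum_{k\geq n}(n/k)^a(p^k+q^k)\leq u(x):=(1+1/n)x+x^a\Gamma(1-a,x),\\
\E[R^2]&=\sum_{k>n}\frac{p^k+q^k}{k^2w_k}\leq v(x):=\frac{\Gamma(a,x)}{ax^a}.
\end{align*}
The inequality $\Gamma(b,x)\leq x^{b-1}e^{-x}$ gives
\begin{equation}
\label{eq:uv}
u(x)\leq(1+1/n)x+e^{-x},\qquad xv(x)\leq e^{-x}/a .
\end{equation}

Consider first $x\geq1.4$. For any function $g$, the inequality of \citet{Efron81} gives $\Var[g(S)]\leq npq\E[(g(S'+1)-g(S'))^2]$, where $S'$ is binomial with parameters $n-1$ and $p$. For $g(S)=H_S-H_{n-S}$ the increment is $(n+1)/(I_1I_2)$, with $I_1=S'+1$ and $I_2=n-S'$. Writing $k^{(i)}$ for the rising factorial, a shift of the index in the binomial sum shows that
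\[
\E\bigl[1/(I_1^{(i)}I_2^{(j)})\bigr]\leq1/(n^{(i+j)}p^iq^j).
\]
Now $(I_1I_2)^{-2}=\xi/(I_1^{(2)}I_2^{(2)})$ with $\xi=(1+1/I_1)(1+1/I_2)$. This factor is at most $2(n+1)/n$, and also at most $(1+3/(I_1+2))(1+3/(I_2+2))$. These two bounds yield
\[
npq\Var[H_S-H_{n-S}]\leq\min\{2,(1+3/x)^2\}.
\]
By Minkowski's inequality and \eqref{eq:uv},
\[
\frac1\eta\leq\left(1+\frac1n+\frac{e^{-x}}x\right)
\left(\min\left\{\sqrt2,\,1+\frac3x\right\}+\sqrt{\frac{e^{-x}}a}\right)^2 .
\]
The right-hand side is less than $1.2(\sqrt2+\sqrt{0.4})^2<5.03<1/\kappa^*$. It is also $1+O(1/x)$ uniformly, because $n\geq x$. As $npq\leq x$, both assertions follow in this range.

Consider now $x<1.4$, where the second assertion is trivial if $c\geq1.4$. Write $Y+H_n=Q+R$ with $Q=H_S+H_n-H_{n-S}$. One has $H_S\leq\pi\sqrt{S/6}$ by the Cauchy--Schwarz inequality, and $H_n-H_{n-S}\leq SH_n/n\leq H_n\sqrt{S/n}$. The product $QR$ vanishes unless $S=n$, so that $2\E[QR]=4H_n\sum_{k>n}p^k/k\leq4x/n$. Therefore, once $n$ exceeds an absolute constant,
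\[
\Var[Y]\leq\E[(Q+R)^2]
\leq v(x)+\left(\frac\pi{\sqrt6}+\frac{H_n}{\sqrt n}\right)^2x+\frac{4x}n
\leq v(x)+1.7x .
\]
By \eqref{eq:uv}, $u(x)\leq1.7$ on $(0,1.4]$. The function $x^{-a}u(x)$ has derivative $x^{-a}((1+1/n)(1-a)-e^{-x})$, so it first decreases and then increases. It tends to $\Gamma(1-a)>\sqrt\pi$ at $0$, and it is at most $1.7$ at $1.4$. Thus it is bounded by $\Gamma(1-a)$ on the whole interval. Together with \eqref{eq:incgamma} this gives $u(x)v(x)\leq e^{-x}/\kappa^*$, and hence
\[
\frac1\eta\leq u(x)\bigl(v(x)+1.7x\bigr)\leq\frac{e^{-x}}{\kappa^*}+2.89x<\frac1{\kappa^*}.
\]
The last step holds because $(1-e^{-x})/x>0.538$ for $x\leq1.4$, and $0.538/\kappa^*>2.91$.
\end{proof}

Thus a terminating unbiased estimator can have any desired accuracy, and efficiency as close to $1$ as desired, on any given closed subinterval of $(0,1)$, while its uniform efficiency is the largest possible. The loss imposed by Theorem~\ref{thm:logup} can be moved to arbitrarily extreme values of $p$, but its size cannot be reduced.

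\section{Discussion and further work}
\label{sec:disc}

Unbiased estimators of the log odds split into two classes. Those that always wait for both outcomes can have uniform efficiency arbitrarily close to $1$, as shown by \citet{Mendo25a}. All the others have unbounded variance and uniform efficiency at most $\kappa^*$, a value which is attained. The reason lies in \eqref{eq:m}. Once an estimator with positive uniform efficiency can give up, the divergence of its mean has to be carried entirely by the samples on which it does so. Whatever it does after the first success cannot reduce that burden.

Theorem~\ref{thm:logup} applies equally to estimators of $\log p$, for which Wolfowitz's bound is $q/p$, and it is sharp there too. Sample until a success occurs or $K$ failures are seen, with $K$ as in \eqref{eq:sib}, and return $0$ or $-1/(Kw_K)$ respectively. The calculation in Theorem~\ref{thm:loglow} gives $\Var[Y]\E[N]\leq(1-p^a)/(\kappa(a)p)\leq q/(\kappa(a)p)$. Hence $1/\kappa^*=5.42\ldots$ is the exact worst-case price of unbiased early stopping when a log-likelihood term is estimated from simulated matches. It is also a lower bound on that price for any general method of debiasing the logarithm of a mean, provided that the method is valid for all Bernoulli inputs and can stop on a sequence of zeros.

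For the odds the best constant has not been determined exactly, since Theorems~\ref{thm:oddslow} and~\ref{thm:oddsup} leave a gap of about $0.005$. The argument of Section~\ref{sec:logodds} does not carry over, because samples that contain a success can contribute a fixed fraction of the mean. A natural conjecture is that the true value is the maximum over $a$ of the bound in Theorem~\ref{thm:oddslow}.

The same question can be posed for the log relative risk and the log odds ratio of two populations. An estimator may then sample the second population only after a success has been seen in the first, and it is not clear whether the threshold for guaranteed accuracy is still $\kappa^*$.

\end{document}
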